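\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\let\hat\widehat
\let\tilde\widetilde
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}

\title{A Volume Proof of Unbiased Subgraph Estimation\\ for Streaming Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large networks are often seen only as a stream of edges, and their small subgraphs must then be counted from a sample of bounded size. Adaptive priority sampling keeps such a sample and lets the weight of each stored edge respond to the other stored edges. This feedback couples the weights, the thresholds and the sampling decisions. Ahmed and Duffield showed that inverse probability estimators of subgraphs are nevertheless unbiased, by propagating conditional distributions along the stream and chaining conditional expectations. In this work, we derive their theorem from one deterministic fact. Once the random numbers of the edges outside a subgraph are fixed, the event that the subgraph survives is a box, and the estimator is the indicator of this box divided by its volume. The proof is elementary, gives all four parts of the theorem, and allows any positive weights computed from past samples and thresholds.
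\end{abstract}

\section{Introduction}
\label{sec:intro}

Counts of triangles, cliques and other motifs are basic descriptors of social, biological and technological networks. When the edges of a network arrive one by one and are too numerous to store, these counts have to be estimated from a reservoir sample~\cite{vitter}. A uniform reservoir may spend much of its memory on edges that lie in few motifs. Weighted schemes such as priority sampling~\cite{dlt} can favor the useful edges, but the usefulness of an edge often becomes apparent only after its neighbors have arrived.

Ahmed and Duffield~\cite{aps} address this with \emph{adaptive priority sampling} (APS), in which an edge keeps one random number for its lifetime while its weight changes with the sample. Their main result~\cite[Theorem~1]{aps} is that a product of inverse probability estimators~\cite{ht}, one for each edge, is unbiased for the corresponding subgraph. Their count, variance and shrinkage estimators all rest on it. The difficulty is feedback. The random number of an edge affects whether the edge is kept, which affects the weights of other edges, which in turn affect later thresholds. The original proof handles this by following the conditional law of the random numbers from each arrival to the next.

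\textbf{Contributions.} We give a proof in which no distribution is followed through time. We fix the random numbers outside the subgraph, as Duffield, Lund and Thorup~\cite{dlt} did for constant weights. What we add is that the \emph{whole adaptive run} is then constant on the event that the subgraph survives, so that this event is a box (Lemma~\ref{lem:box}). Each part of the theorem becomes a statement about a uniform point in a cube (Theorem~\ref{thm:main}). We also make explicit that the conditional parts of the theorem treat the weights as given, as the original proof does. Section~\ref{sec:discussion} compares the argument with earlier ones.

\section{Adaptive Sampling Framework}
\label{sec:framework}

\subsection{Notation and Problem Definition}

Let $G=(V,K)$ be a graph whose edges arrive once each, in a fixed but arbitrary order. We name each edge by its arrival time, so that $[t]=\{1,\dots,t\}$ is the set of edges seen by time $t$. A subgraph is a nonempty set $J\subset K$. We write $J_t=J\cap[t]$, $t_J=\min J$ and $\tau_J=\max J$, and $I(\cdot)$ denotes an indicator. The problem is to estimate $S_{J,t}=I(J\subset[t])$ from a sample $\hat K_t\subset[t]$ of at most $m$ edges. Motif counts are sums of such indicators. Our notation follows~\cite{aps}.

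\subsection{Algorithm Description and Key Intuition}

Algorithm~\ref{alg:aps} states the sampling rule. Of two edges with equal rank, the later arrival counts as the lower one.

\begin{algorithm}[ht]
\caption{The sampling rule of APS~\cite{aps}}
\label{alg:aps}
\begin{algorithmic}[1]
\State $\hat K_0\gets\emptyset$
\For{$t=1,\dots,|K|$}
  \State Draw an independent $u_t$, uniform on $(0,1]$, and set $\hat K'_t\gets\hat K_{t-1}\cup\{t\}$
  \State Give each $i\in\hat K'_t$ a weight $w_{i,t}>0$ and the rank $r_{i,t}=w_{i,t}/u_i$
  \If{$t\le m$}
    \State $\hat K_t\gets\hat K'_t$ and $z_t\gets0$
  \Else
    \State Let $d$ be the edge of lowest rank in $\hat K'_t$
    \State $\hat K_t\gets\hat K'_t\setminus\{d\}$ and $z_t\gets r_{d,t}$ \Comment{$z_t$ is the threshold}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We call $\cH_t=(\hat K_s,z_s)_{1\le s\le t}$ the \emph{history}. Our only assumption is that the weights at step $t$ are measurable functions of $\cH_{t-1}$. This covers the rule of~\cite{aps}, where $w_{i,t}$ is computed from $w_{i,t-1}$ and $\hat K'_t$. The main example is given by \emph{triangle weights}: each weight starts at $1$, and every triangle in $\hat K'_t$ completed by edge $t$ adds $1$ to the weights of its three edges. In general, weights may also decrease or depend on past thresholds.

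The intuition is that the history records the rank of the discarded edge only. It does not record the margin by which the other edges survived. So, as long as no edge of $J$ is discarded, the random numbers of $J$ cannot influence the run.

\subsection{Unbiased Estimators of General Subgraphs}

Fix a subgraph $J$ with $|J|\le m$, and let
\[
A_t=\{J_t\subset\hat K_t\}
\]
be the event that no edge of $J$ has been discarded by time $t$. A discarded edge never returns, so $A_0\supset A_1\supset\cdots$. Put $z_{J,t}=\min_{j\in\hat K'_t\setminus J}r_{j,t}$ for $t>m$, and $z_{J,t}=0$ for $t\le m$. The minimum is over a nonempty set, because $|\hat K'_t|=m+1$. For $i\in J$, define on $A_{t-1}$
\begin{equation}\label{eq:p}
p_{i,t,J}=
\begin{cases}
1, & t<i,\\
\min\{p_{i,t-1,J},\ w_{i,t}/z_{J,t}\}, & t\ge i,
\end{cases}
\end{equation}
where $p_{i,0,J}=1$ and $w/0=\infty$. Define $p_{i,t}$ by the same recursion with $z_t$ in place of $z_{J,t}$, and set
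\[
\tilde P_{J,t}=\prod_{i\in J}p_{i,t,J},\qquad
P_{J,t}=\prod_{i\in J}p_{i,t},\qquad
\tilde S_{J,t}=\frac{I(A_t)}{\tilde P_{J,t}},\qquad
\hat S_{J,t}=\frac{I(J\subset\hat K_t)}{P_{J,t}}.
\]
An estimator is zero whenever its indicator is zero. Finally, let $\cZ_{J,t}$ list the inputs to~\eqref{eq:p} up to time $t$, namely the thresholds $z_{J,s}$ and the weights $w_{i,s}$, for $t_J\le s\le t$ and $i\in J_s$.

\begin{theorem}[\textbf{Unbiased Subgraph Estimation}, Ahmed and Duffield~\cite{aps}]
\label{thm:main}
Let $|J|\le m$ and $1\le t\le|K|$.
\begin{enumerate}[(I)]
\item Given $\cZ_{J,t}$ and $A_t$, the variables $u_i$, $i\in J$, are independent, and $u_i$ is uniform on $(0,p_{i,t,J}]$.
\item $\E[I(A_t)\mid\cZ_{J,t},A_{t-1}]=\tilde P_{J,t}/\tilde P_{J,t-1}$.
\item $\E[\tilde S_{J,t}\mid\cZ_{J,t-1},A_{t-1}]=\tilde S_{J,t-1}$, and $\E[\tilde S_{J,t}]=1$.
\item $\tilde P_{J,t}=P_{J,t}$ on $A_t$, and $\E[\hat S_{J,t}]=S_{J,t}$.
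\end{enumerate}
\end{theorem}

In~\cite{aps}, the symbol $\cZ_{J,t}$ lists only the thresholds, and the proof takes the weights to be fixed by the conditioning. Listing the weights loses nothing. Our proof also gives each conditional statement with thresholds alone, whenever they determine its right-hand side (in (I), the endpoints $p_{i,t,J}$). When they do not, that version of the statement cannot hold; Example~1 in Appendix~\ref{sec:examples} shows that this case occurs. Part (IV) and the identity $\E[\tilde S_{J,t}]=1$ involve no conditioning and are unaffected.

The theorem rests on the following deterministic lemma.\footnote{Appendix~\ref{sec:proofs} contains the complete proofs. They use no result from the literature.} A \emph{box with sides} $a_i\in(0,1]$, $i\in J$, is a product of intervals, each of the form $(0,a_i)$ or $(0,a_i]$.

\begin{lemma}[\textbf{Survival Box}]
\label{lem:box}
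Fix $U=(u_j)_{j\notin J}$, and regard the run as a function of the point $u_J=(u_i)_{i\in J}$ in the cube $(0,1]^J$. Then for $1\le t\le|K|$:
\begin{enumerate}[(a)]
\item $\cZ_{J,t}$, and hence each $p_{i,t,J}$, is constant on $A_{t-1}$;
\item $A_t$ is a box whose sides are these constants $p_{i,t,J}$;
\item on $A_t$, we have $z_t=z_{J,t}$ and the history $\cH_t$ is constant.
\end{enumerate}
\end{lemma}

\paragraph{Local Motif Counts.}
Let $M$ be a motif, and let $H_{i,t}$ be the set of copies of $M$ in $[t]$ that contain the edge $i$. APS credits a copy $J$ when its last edge arrives, with the amount $\hat S'_J=\hat S_{J\setminus\{\tau_J\},\,\tau_J-1}$. Part (IV), applied to $J\setminus\{\tau_J\}$, gives $\E[\hat S'_J]=1$. Summing over $J$ recovers~\cite[Corollary~1]{aps}.

\begin{cor}
If $M$ has between $2$ and $m+1$ edges, then $\sum_{J\in H_{i,t}}\hat S'_J$ has expectation $|H_{i,t}|$.
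\end{cor}

\section{Comparison \& Discussion}
\label{sec:discussion}

\subsection{Comparison to the Original Proof}

The proof in~\cite{aps} runs through the four parts in order. It establishes (I) by induction on conditional distributions, deduces the one-step identities (II) and (III), and chains these over the stream to reach unbiasedness. At every arrival, it needs the fact that revealing the new threshold leaves the conditional law of $u_J$ undisturbed. This is delicate, since the threshold is computed from a sample that depends on $u_J$.

In our proof the only induction is about sets, and its step intersects a box with a box. Probability enters afterwards, through the independence of $u_J$ and $U$. Unbiasedness needs neither the conditional laws nor the one-step identities. For $t\ge\tau_J$, the lemma gives it in one line:
\[
\E[\hat S_{J,t}\mid U]=\int_{A_t}\frac{du_J}{\operatorname{vol}(A_t)}=1 .
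\]
This also shows that the estimator is unbiased for every fixed choice of the other random numbers.

\subsection{Comparison to Other Short Arguments}

The shortest earlier argument for adaptive weights that we know is due to Ahmed, Duffield and Xia~\cite[Theorem~1]{bipartite}, and it concerns a single edge $i$. It writes survival as the inequality $u_i<\min_s w_{i,s}/z_{\{i\},s}$, and reads the right side, capped at $1$, as the survival probability given all the thresholds. The inequality is a precursor of our box. However, its right side itself depends on $u_i$, and the stated conditional probability is not correct even for unit weights (Example~2). Lemma~\ref{lem:box} supplies what is needed in its place: given $U$, the right side is constant \emph{on the survival event}.

Ting~\cite{ting} obtains unbiasedness for any \emph{substitutable} threshold rule. In our terms, this means that whenever $J$ is sampled, the cutoff for each $u_i$, $i\in J$, equals its infimum over all values of $u_J$. The cutoffs $p_{i,t}$ of APS lack this property, because losing one edge of $J$ can lower the cutoff of another (Example~3). Our proof never examines the run after an edge of $J$ is lost, so it needs no such condition and no modified thresholds.

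\section{Related Work}
\label{sec:prior}

The earlier work falls into three groups: (1) Sampling with Fixed Weights, (2) Adaptive Thresholds, and (3) Sampling with Adaptive Weights.

\textsl{Sampling with Fixed Weights.} Duffield, Lund and Thorup~\cite{dlt} proved that priority sampling is unbiased for single items and for products, by fixing the random numbers of all other items. Cohen and Kaplan~\cite{ck} developed this method for bottom-$k$ sketches under the name \emph{rank conditioning}; see also the short account by Daliri et al.~\cite{daliri}. Our conditioning on $U$ and our final integration are taken from this line of work. With fixed weights, the restricted threshold is an order statistic of the other ranks, so the box is evident and there is no feedback to control.

\textsl{Adaptive Thresholds.} Ting~\cite{ting} extends rank conditioning to broad classes of data-dependent thresholds, including sequential ones. The principle that a threshold should be insensitive to the random numbers of the sampled items is central to that work, where it appears as a hypothesis. Lemma~\ref{lem:box} proves a form of it for APS.

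\textsl{Sampling with Adaptive Weights.} Graph priority sampling~\cite{gps} chooses the weight of an edge from the sample at its arrival, and treats subgraph estimators as martingales. Priority-based aggregation~\cite{pba} combines a persistent random number with a growing weight, and~\cite{bipartite} uses such weights for the edges of bipartite graphs. Theorem~\ref{thm:main}, which treats subgraphs and changing weights together, is due to~\cite{aps}. The proof given there is the only earlier one that we know. The algorithm, the estimators and the theorem belong to those authors, and our contribution is the proof.

\section*{Broader Impact}

This work changes no algorithm. It offers designers of stream samplers a condition that is easy to check: any positive weights computed from past samples and thresholds preserve unbiasedness. It makes no claim about the variance that a given choice of weights produces.

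\appendix

\section{Theorem Proofs}
\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:box}.}

\begin{proof}
For $t\le m$ nothing is discarded and all thresholds are $0$. So $A_t$ is the whole cube, the history and weights are constant, and every $p_{i,t,J}$ is $1$.

Let $t>m$, and assume the lemma up to time $t-1$. On $A_{t-1}$ the history $\cH_{t-1}$ is constant, and hence so are $\hat K'_t$ and its weights. Since $U$ is fixed, the lowest edge $e$ of $\hat K'_t\setminus J$ and its rank $z_{J,t}$ are constant there too. This gives (a).

A point of the box $A_{t-1}$ lies in $A_t$ exactly when every $i\in J_t$ outranks $e$, that is, when $u_i<w_{i,t}/z_{J,t}$, with equality allowed if $i<e$. These bounds are positive constants, and they cut the sides of the box as in~\eqref{eq:p}. This gives (b).

At every such point the discarded edge is $e$, so $z_t=z_{J,t}$ and $\hat K_t=\hat K'_t\setminus\{e\}$. This gives (c).
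\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}.}

\begin{proof}
Given $U$, the point $u_J$ is uniform in the cube. By Lemma~\ref{lem:box}(b), $A_t\subset A_{t-1}$ are boxes of volumes $\tilde P_{J,t}$ and $\tilde P_{J,t-1}$. We first prove the claims conditionally on $U$ in place of $\cZ$.
\begin{enumerate}[(I)]
\item A uniform point conditioned to lie in a box has independent coordinates, each uniform on its side.
\item The probability of $A_t$ given $A_{t-1}$ is the ratio of their volumes.
\item $\tilde S_{J,t}$ is the indicator of $A_t$ divided by its volume, so its integral is $1$. Its average over the cube is therefore $1$, and its average over $A_{t-1}$ is $1/\tilde P_{J,t-1}$, which is the value of $\tilde S_{J,t-1}$ there.
\item On $A_t$, Lemma~\ref{lem:box}(c) gives $z_s=z_{J,s}$ for all $s\le t$, so $P_{J,t}=\tilde P_{J,t}$. Thus $\hat S_{J,t}=\tilde S_{J,t}$ has mean $1=S_{J,t}$ for $t\ge\tau_J$. For $t<\tau_J$, both $\hat S_{J,t}$ and $S_{J,t}$ are $0$.
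\end{enumerate}
Averaging over $U$ gives the unconditional means. In each conditional statement, the list $\cZ$ is a function of $U$ on the conditioning event, by Lemma~\ref{lem:box}(a),\footnote{The function is measurable, being the limit of the values at $u_J=(1/k,\dots,1/k)$ as $k\to\infty$.} and the right-hand side is a function of $\cZ$. The tower property, applied conditionally on that event, therefore replaces $U$ by $\cZ$. It equally replaces $U$ by any sublist of $\cZ$ that determines the right-hand side.
\end{proof}

\section{Examples: Conditioning and Thresholds}
\label{sec:examples}

These examples support the remarks in Sections~\ref{sec:framework} and~\ref{sec:discussion}. The proofs do not use them.

\paragraph{Example 1: thresholds need not determine the probabilities.}
Take $m=2$, triangle weights and $J=\{4\}$. Let the edges $1,2,4$ form a triangle, and let edge $3$ be disjoint from it. Let $X$ be the median of $u_1,u_2,u_3$. It has positive density on $(0,1)$ and is independent of which edge is discarded at time $3$. If that edge is $3$, all weights at time $4$ equal $2$, so $z_{J,4}=2/X$ and $\tilde P_{J,4}=2/z_{J,4}$. Otherwise all weights equal $1$, so $z_{J,4}=1/X$ and $\tilde P_{J,4}=1/z_{J,4}$. Given a value $z_{J,4}>2$, both cases have positive probability. Since $\tilde P_{J,3}=1$, the right-hand side of (II) at $t=4$ is not a function of $z_{J,4}$.

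\paragraph{Example 2: conditioning on all thresholds at once.}
Take $m=1$, unit weights and $J=\{1\}$. Up to ties, $z_{J,3}>z_{J,2}$ holds exactly when $u_1<u_2$ and $u_3<u_2$. On this event the two thresholds are $z_{J,2}=1/u_2$ and $z_{J,3}=1/u_3$, and given them, $u_1$ is uniform on $(0,u_2)$. The conditional probability of $A_3$ is thus $u_3/u_2$, whereas $\tilde P_{J,3}=u_3$. Conditioning on the unrestricted thresholds does not help. When $z_3>z_2$, they reveal the two largest values among $u_1,u_2,u_3$, and that $u_3$ is not the largest. Four equally likely orderings remain, so the conditional probability of $A_3$ is $1/4$.

\paragraph{Example 3: the cutoffs are not substitutable.}
Take $m=3$, triangle weights and $J=\{1,2\}$, in a graph with six edges whose only triangle is $\{1,2,5\}$. Fix $(u_3,u_4,u_5,u_6)=(0.6,0.8,0.1,0.5)$. For $u_J=(0.2,0.3)$, the edges $4,3,6$ are discarded in turn, so $J$ survives and $p_{1,6}=\min\{0.8,1.2,1\}=0.8$. For $u_J=(0.2,0.9)$, the edges $2,4,3$ are discarded in turn, the triangle is never seen, and $p_{1,6}=\min\{0.9,0.8,0.6\}=0.6$. The infimum of $p_{1,6}$ over $u_J$ is therefore smaller than its value on $A_6$.

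\end{document}
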